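# A Short Proof of the Convergence and Divergence of Muon: One-Step Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can converge or diverge on one and the same smooth finite sum, depending only on its momentum coefficient. Anonymous (2026) proved this for arbitrary epochwise permutations and for i.i.d. sampling. We give a short, self-contained proof of all four parts of that result, with the same hypotheses, thresholds, rates and quadratic witness. Both convergence theorems follow from one telescoping lemma, applied to a potential that is a single Euclidean norm. The argument never unrolls the momentum recursion and uses no martingale moment inequality. Both divergence theorems follow from one deterministic induction and a bound on how often each component is selected. Under i.i.d. sampling, the proof also gives a weaker momentum requirement for convergence and a smaller initial point for divergence.

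## 1 Introduction

Muon (Jordan et al., 2024) averages stochastic gradients with a momentum coefficient $\beta$ and steps along the polar factor of the average. Since the polar factor discards magnitudes, unbiased gradients need not produce descent. Whether they do depends on $\beta$.

Anonymous (2026), called *the source* below, made this dependence precise. Above a threshold that does not depend on the horizon, Muon satisfies a stationarity bound on a whole class of finite sums. Below a second threshold, it escapes to infinity on a strongly convex quadratic in that class. Huang et al. (2026) give another proof of convergence under permutations, with a better constant. All these convergence proofs expand the momentum over its entire history and estimate the resulting sums separately. This suggests a question:

> *Is it enough to examine a single momentum update, with the iterate held still?*

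It is enough, provided that the momentum error is measured by a potential that is Lipschitz in the iterate. A Muon step has length at most $\eta_t$, so it changes such a potential by $O(\eta_t)$, however the step depends on the samples. What remains is one inequality at a fixed point. For permutations it is the triangle inequality. For i.i.d. sampling it follows by completing a square.

For divergence we keep the source's witness and its counting idea. Comparing gradients at the last selection of a component shortens the argument, and one induction then serves both sampling schemes.

No lemma of the source is assumed. Beyond elementary linear algebra and probability, we use only Ville's inequality, once, in the divergence proof. Appendix A discusses related work and compares the proofs.

## 2 Preliminaries

### 2.1 Mathematical Notation

Matrices lie in $\mathbb R^{p\times q}$, with $r:=\min\{p,q\}$ and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The Frobenius, nuclear and operator norms satisfy

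$$\|A\|_F\le\|A\|_{\rm nuc}\le\sqrt r\,\|A\|_F,\qquad |\langle A,B\rangle|\le\|A\|_{\rm nuc}\|B\|_{\rm op}.$$

For a compact SVD $M=U\Sigma V^\top$, put $\operatorname{Polar}(M):=UV^\top$, with $\operatorname{Polar}(0):=0$. Then $\|\operatorname{Polar}(M)\|_{\rm op}\le1$ and $\langle M,\operatorname{Polar}(M)\rangle=\|M\|_{\rm nuc}$. On diagonal matrices, Polar is the entrywise sign.

### 2.2 Background Settings

**Objective and update.** Let $f=\frac1n\sum_{i=1}^nf_i$ have continuously differentiable components and a finite minimum $f^\star$. Fix $\beta\in[0,1)$, a deterministic $X_0$, and deterministic stepsizes $\eta_0\ge\eta_1\ge\dots>0$. Starting from $M_{-1}=0$, Muon computes

$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\operatorname{Polar}(M_t).$$

**Algorithm 1 (permutations).** Each epoch $(i_{kn},\dots,i_{kn+n-1})$ is a permutation of $\{1,\dots,n\}$. We fix the realized sequence, however it was chosen. For this algorithm, $\mathbb E$ can be omitted everywhere.

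**Algorithm 2 (i.i.d. sampling).** The indices are independent and uniform on $\{1,\dots,n\}$. There are finitely many histories up to any time, so all expectations below are finite sums.

**Square-root schedules.** These are

$$\eta_t=\frac{\eta_0}{\sqrt{\lfloor t/n\rfloor+1}}\quad\text{(Algorithm 1)},\qquad \eta_t=\frac{\eta_0}{\sqrt{t+1}}\quad\text{(Algorithm 2)}.\tag{1}$$

### 2.3 Assumptions on the Objective

Let $L>0$ and $D_0,D_1\ge0$. Each condition is required for all $X,Y$.

**Assumption 2.1 (Component-wise smoothness).** $\|\nabla f_i(X)-\nabla f_i(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$ for every $i$.

**Assumption 2.2 (Full-objective smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$.

**Assumption 2.3 (Affine growth).** $\sum_i\|\nabla f_i(X)\|_F^2\le D_1\|\nabla f(X)\|_F^2+D_0$.

The first assumption implies the second. The class $\mathcal F^{n;p,q}_{L,D_0,D_1}$ consists of the finite sums satisfying the first and third.

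Write $\xi_i:=\nabla f_i-\nabla f$, so that $\sum_i\xi_i=0$. We use affine growth only through the variance bound

$$\frac1n\sum_i\|\xi_i(X)\|_F^2\le\sigma(X)^2,\qquad \sigma(X):=\sqrt{\sigma_0^2+\sigma_1^2\|\nabla f(X)\|_F^2},\tag{2}$$

where $\sigma_0,\sigma_1\ge0$. A variance is at most a second moment, so Assumption 2.3 gives (2) with $\sigma_j=\sqrt{D_j/n}$. If $n=1$, then (2) holds with $\sigma_0=\sigma_1=0$.

## 3 Main Results and Discussion

Theorem 3.1 below restates Theorems 3.1 and 3.2 of the source, including its remark that i.i.d. sampling needs only full-objective smoothness. Theorem 3.3 contains its Theorems 3.4, 3.5 and F.1.

### 3.1 Large-beta convergence results

Put $\nu:=\sqrt{(1-\beta)/(1+\beta)}$, fix any $C_D\ge1$, and define

$$b_\beta:=\frac{n(1-\beta)}{1-\beta^n}-\beta^n\quad\text{(Algorithm 1)},\qquad b_\beta:=C_D\,\nu\quad\text{(Algorithm 2)}.$$

For each algorithm, let $\beta_+$ be the unique root in $(0,1)$ of $2\sqrt r(\sqrt{D_1}+1)b_\beta=1$.

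**Theorem 3.1 (Large-beta convergence).** *Suppose Assumption 2.3 holds, together with Assumption 2.1 for Algorithm 1 or Assumption 2.2 for Algorithm 2. Use the schedule (1) and any $\beta\in(\beta_+,1)$. Then*

$$\min_{0\le t<T}\mathbb E\|\nabla f(X_t)\|_{\rm nuc}\le\frac{2\sqrt{rD_0}\,b_\beta}{1-2\sqrt r(\sqrt{D_1}+1)b_\beta}+O\!\left(\frac{\log T}{\sqrt T}\right).\tag{3}$$

*For Algorithm 1 this holds on every permutation sequence, with a constant independent of the sequence.*

We deduce it from a sharper bound.

**Theorem 3.2 (Finite-horizon bound).** *Suppose (2) and the smoothness hypothesis of Theorem 3.1 hold. Put*

$$\kappa:=n(1-\beta)\quad\text{(Algorithm 1)},\qquad\kappa:=\sqrt2\,\nu\quad\text{(Algorithm 2)}.$$

*If $2\sqrt r\kappa\sigma_1<1$, then for any positive nonincreasing stepsizes and every $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(X_t)\|_{\rm nuc}\le\frac{2\sqrt r\kappa\sigma_0}{1-2\sqrt r\kappa\sigma_1}+C\,\frac{1+\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t},\tag{4}$$

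*where $C$ depends neither on $T$ nor on the index sequence.*

Section 4 gives the idea, and Appendices B–E give the proofs.

**Remark:**

1. The source takes $C_D$ from the Davis inequality. Here $C_D=1$ is allowed.
2. For Algorithm 2, the condition $8rD_1\nu^2<n$ suffices in Theorem 3.2. This upper bound on $\nu^2$ is at least $n/2$ times the source's.
3. For Algorithm 1, the threshold and residual in (4) are those of Huang et al. (2026, Theorem 3.1). Our contribution in that case is the proof.

### 3.2 Small-beta divergence results

**The source's quadratic witness.** Let $r\ge n\ge8$. Let $J$ have ones in its first $n$ diagonal positions and zeros elsewhere. Obtain $A_i$ from $-J$ by replacing the $(i,i)$ entry with $4n$. Set

$$f_i(X):=\frac c2\langle A_i,X\rangle^2+\frac{cn}2\|X\|_F^2,\qquad c:=\frac{L}{(5n-1)^2+nr}.\tag{5}$$

Put $K:=\lfloor n/8\rfloor$ and $\beta_-:=(70n)^{-1/K}$.

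**Theorem 3.3 (Small-beta divergence).** *Let $r\ge n\ge8$ and $D_1\ge16n^2+2n-1$. The components (5) are strongly convex with common minimizer $0$, and $f\in\mathcal F^{n;p,q}_{L,D_0,D_1}$ for every $D_0\ge0$. Take any positive nonincreasing stepsizes with $\sum_t\eta_t=\infty$, and let $X_0=s_0J$. Then*

$$\|X_t\|_F\to\infty,\qquad f(X_t)\to\infty,\qquad\|\nabla f(X_t)\|_F\to\infty$$

*for all $\beta\in[0,\beta_-]$ simultaneously, in each of the following cases:*

1. *under Algorithm 1, on every permutation sequence, if $s_0\ge6K\eta_0$;*
2. *under Algorithm 2, on one event of probability at least $1-\varepsilon$, if $\varepsilon\in(0,1)$ and $s_0\ge12K\eta_0\log(n/\varepsilon)$. The event is a condition on the indices and stepsizes and does not involve $\beta$.*

The source requires $s_0\ge8K\eta_0$ and $s_0\ge36K^2\eta_0\log(n/\varepsilon)$, respectively, so all its initializations are covered. Section 5 gives the idea, and Appendices F and G give the proof.

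### 3.3 Discussion of the phase transition

The witness satisfies affine growth with $D_0=0$, and both schedules (1) have infinite sum. With the objective, initial point and schedule unchanged, Muon therefore diverges as in Theorem 3.3 for $\beta\le\beta_-$ and has best-iterate stationarity $O(\log T/\sqrt T)$ for $\beta>\beta_+$. Appendix E also recovers the source's Propositions 3.6 and 3.7.

**Proposition 3.4 (Separation of thresholds).** *Let $n\ge8$, and for Algorithm 2 also let $r\ge n$. Then $0<\beta_-<\beta_+<1$.*

## 4 Convergence: Proof Idea

Write

$$\alpha:=1-\beta,\qquad G_t:=\nabla f(X_t),\qquad\Delta_t:=M_{t-1}-G_t.$$

Muon descends when the error $\Delta_t$ is small compared with $G_t$. We use the momentum recursion only in the form

$$M_t-G_t=\beta\Delta_t+\alpha\,\xi_{i_t}(X_t).\tag{6}$$

We look for nonnegative Lipschitz functions $\Phi_t(X)$, containing $M_{t-1}$ as a parameter, such that

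$$\mathbb E\big[\Phi_{t+1}(X_t)+\|\Delta_t\|_F\big]\le\mathbb E\big[\Phi_t(X_t)+\kappa\,\sigma(X_t)\big].\tag{7}$$

Both potentials in (7) are evaluated at the same point. The Lipschitz property accounts for the motion of the iterate, and summation then shows that the error is asymptotically at most $\kappa\sigma$ on average.

The plain norm of the error does not detect cancellation in the noise, so we modify it. For permutations, we subtract the running sum of the noise, which removes $\xi_{i_t}$ from (6). For i.i.d. sampling, we append the coordinate $\nu\sigma(X)$, which smooths the norm so that centered noise contributes only through its variance.

## 5 Divergence: Proof Idea

The mechanism is the source's. Near the ray through $J$, component $a$ pulls diagonal coordinate $a$ strongly inward, and every other component pushes it weakly outward. Muon sees only the sign of the momentum. Small momentum forgets a pull within $K$ steps, whereas pulls occur about once in $n\ge8K$ steps.

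The gradients grow along the trajectory, but this growth works in our favor. Measure all inputs at the scale of the last pull. Earlier inputs have a smaller scale, and later pushes have a larger one. No estimate of the ratio between scales is needed.

## 6 Conclusion and Limitations

The momentum phase transition follows from one telescoping lemma, two one-step inequalities, and one induction with a selection count. The convergence argument differs in method from the earlier proofs, while the divergence argument streamlines the source's. Like the source, we treat the exact polar map and do not determine the critical momentum between the two regimes.

## A Related Work

**Earlier proofs of the phase transition.** The source is the only work we know that proves all four statements. Huang et al. (2026) prove convergence under permutations. They also give a convex example with $D_0>0$ on which Muon stays away from stationarity, which is a different conclusion from Theorem 3.3. The table lists what each earlier proof needs and what replaces it.

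| Part | Earlier proof | Present proof |
|---|---|---|
| Permutation convergence (source, Appendix C) | Unrolling, two three-term decompositions, an anchor for each epoch, stepsize ratios, three infinite series | One potential and the triangle inequality |
| Permutation convergence (Huang et al., Theorem 3.1 and Lemma A.2) | Unrolling, bias correction by $1-\beta^{t+1}$, a geometrically weighted noise sum, a drift convolution, start-up terms | The same potential, with no weighted sums over the history |
| I.i.d. convergence (source, Appendix D) | Unrolling, the Hilbert-space Davis inequality, comparison of all past gradients with the current one, stepsize ratios | One potential, a variance identity and Jensen's inequality |
| Divergence (source, Appendices E and F) | Two invariant regions, comparison of radii across a window, Hoeffding's lemma, Ville's inequality | One region, monotonicity of the radius, Ville's inequality |

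**Gradient-dependent noise.** Yu et al. (2026) allow noise that grows with the gradient and choose the batch size according to the growth coefficient. Shulgin et al. (2026) study a family containing Muon under expected smoothness. Fixing a finite sum with affine growth before choosing the momentum follows the work of Zhang et al. (2022) on Adam.

**Potential methods.** Inequality (8) is the usual descent estimate for normalized methods (Cutkosky & Mehta, 2020), expanded at the end of the step. He et al. (2025) already avoid unrolling for normalized momentum, under a uniformly bounded noise moment. Their potential uses a power of the error greater than one. Ours grow linearly, which makes them globally Lipschitz and lets gradient-dependent noise be absorbed into the descent term.

Subtracting accumulated noise is the perturbed Lyapunov function idea of stochastic approximation (Benveniste et al., 1990; Kushner & Yin, 2003). Prefix sums of centered gradients also underlie Lu et al. (2022). Proving a moment bound by a one-step inequality is in the spirit of Burkholder's method (see Burkholder, 2002), and our factor $\sqrt2$ also appears in the conditional square-function inequality of Wang (1991). We invoke none of these results.

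**Divergence.** Counterexamples built on a rare large gradient go back at least to Reddi et al. (2018). The witness (5), the verification in Appendix F, the expanding region, the weighted counting and the use of an exponential supermartingale come from the source.

## B Auxiliary Result

Throughout, Lipschitz constants refer to the operator norm on the argument and, for matrix-valued maps, the Frobenius norm on the value. We use the notation of Section 4.

**Lemma B.1 (From a potential to stationarity).** *Suppose Assumption 2.2 holds and $2\sqrt r\kappa\sigma_1<1$. Let $\Phi_t:\mathbb R^{p\times q}\to[0,\infty)$ be determined by $i_0,\dots,i_{t-1}$ and be $\Lambda$-Lipschitz for a fixed $\Lambda$. If (7) holds for all $t\ge0$, then (4) holds.*

*Proof.* Set $X_{-1}:=X_0$ and $\eta_{-1}:=\eta_0$. For $t\ge0$ and $U:=\operatorname{Polar}(M_{t-1})$, we have $X_{t-1}=X_t+\eta_{t-1}U$ and

$$\langle G_t,U\rangle=\|M_{t-1}\|_{\rm nuc}-\langle\Delta_t,U\rangle\ge\|G_t\|_{\rm nuc}-2\|\Delta_t\|_{\rm nuc}.$$

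By smoothness,

$$\begin{aligned}f(X_{t-1})-f(X_t)&=\int_0^{\eta_{t-1}}\langle\nabla f(X_t+uU),U\rangle\,du\\&\ge\eta_{t-1}\big(\|G_t\|_{\rm nuc}-2\sqrt r\|\Delta_t\|_F\big)-\tfrac L2\eta_{t-1}^2.\end{aligned}\tag{8}$$

Put $\phi_t:=\mathbb E\Phi_t(X_t)$. Since $\|X_{t+1}-X_t\|_{\rm op}\le\eta_t$ and $\sigma(X_t)\le\sigma_0+\sigma_1\|G_t\|_{\rm nuc}$, inequality (7) gives

$$\mathbb E\|\Delta_t\|_F\le\phi_t-\phi_{t+1}+\Lambda\eta_t+\kappa\sigma_0+\kappa\sigma_1\mathbb E\|G_t\|_{\rm nuc}.$$

Insert this into the expectation of (8) and use $\eta_t\le\eta_{t-1}$. With $V_t:=\mathbb Ef(X_{t-1})-f^\star+2\sqrt r\,\eta_{t-1}\phi_t\ge0$, we obtain

$$\eta_{t-1}\Big[(1-2\sqrt r\kappa\sigma_1)\,\mathbb E\|G_t\|_{\rm nuc}-2\sqrt r\kappa\sigma_0\Big]\le V_t-V_{t+1}+\big(\tfrac L2+2\sqrt r\Lambda\big)\eta_{t-1}^2.$$

Sum over $0\le t<T$ and divide by $(1-2\sqrt r\kappa\sigma_1)\sum_{t<T}\eta_{t-1}$. A minimum is at most a weighted average, $\sum_{t<T}\eta_{t-1}\ge\sum_{t<T}\eta_t$, and $\sum_{t<T}\eta_{t-1}^2\le\eta_0^2+\sum_{t<T}\eta_t^2$. This yields (4). The constant is uniform because $V_0$ and $\Lambda$ do not depend on $T$ or the indices. ∎

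## C Permutation Convergence: Proof

*Proof of Theorem 3.2 for Algorithm 1.* Let $S_t(X):=\sum_{s<t}\xi_{i_s}(X)$. Since $\sum_i\xi_i=0$, complete epochs contribute nothing. If $I$ is the set of indices used before time $t$ in the current epoch, then

$$S_t=\sum_{i\in I}\xi_i=\frac12\Big(\sum_{i\in I}\xi_i-\sum_{i\notin I}\xi_i\Big).$$

Cauchy–Schwarz and (2) give $\|S_t(X)\|_F\le\frac n2\sigma(X)$. Each $\xi_i$ is $2L$-Lipschitz, so $S_t$ is $nL$-Lipschitz. Hence

$$\Phi_t(X):=\Big\|\frac{M_{t-1}-\nabla f(X)}{\alpha}-S_t(X)\Big\|_F$$

is Lipschitz with constant $L/\alpha+nL$.

Write $S:=S_t(X_t)$ and $Z:=\Delta_t/\alpha-S$, so that $\Phi_t(X_t)=\|Z\|_F$. By (6), the new noise term cancels:

$$\frac{M_t-G_t}{\alpha}-S_{t+1}(X_t)=\frac{\beta\Delta_t}{\alpha}-S=\beta Z-\alpha S.$$

Since $\alpha+\beta=1$,

$$\begin{aligned}\Phi_{t+1}(X_t)+\|\Delta_t\|_F&=\|\beta Z-\alpha S\|_F+\|\alpha Z+\alpha S\|_F\\&\le\|Z\|_F+2\alpha\|S\|_F\le\Phi_t(X_t)+n\alpha\,\sigma(X_t).\end{aligned}$$

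This is (7) with $\kappa=n\alpha$, and Lemma B.1 applies. ∎

## D I.I.D. Convergence: Proof

*Proof of Theorem 3.2 for Algorithm 2.* Put $\gamma:=1-\beta^2$, so that $\alpha^2=\gamma\nu^2$. Define

$$R_t(X):=\sqrt{\|M_{t-1}-\nabla f(X)\|_F^2+\nu^2\sigma(X)^2},\qquad\Phi_t:=\frac2\gamma R_t.$$

The function $R_t$ is the Euclidean norm of the triple $(M_{t-1}-\nabla f(X),\ \nu\sigma_1\nabla f(X),\ \nu\sigma_0)$. So $\Phi_t$ is Lipschitz with constant $2L(1+\nu\sigma_1)/\gamma$.

Let $\mathbb E_t$ denote expectation given $i_0,\dots,i_{t-1}$. These indices determine

$$y:=\|\Delta_t\|_F,\qquad z:=\nu\sigma(X_t),\qquad R:=R_t(X_t)=\sqrt{y^2+z^2}.$$

From $R\le y+z\le\sqrt2R$ we get

$$y^2-z^2=y(y+z)-z(y+z)\ge R\,(y-\sqrt2z).$$

The noise $\xi_{i_t}(X_t)$ in (6) has conditional mean zero and conditional second moment at most $\sigma(X_t)^2$. Therefore

$$\begin{aligned}\mathbb E_t\big[R_{t+1}(X_t)^2\big]&\le\beta^2y^2+\gamma z^2+z^2=R^2-\gamma(y^2-z^2)\\&\le R^2-\gamma R(y-\sqrt2z)\le\Big(R-\frac\gamma2(y-\sqrt2z)\Big)^2.\end{aligned}$$

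The quantity inside the last square is nonnegative, because $y\le R$ and $\gamma\le1$. Jensen's inequality gives

$$\mathbb E_tR_{t+1}(X_t)\le R-\frac\gamma2(y-\sqrt2z).$$

Multiplying by $2/\gamma$ and taking expectations gives (7) with $\kappa=\sqrt2\nu$, and Lemma B.1 applies. ∎

## E Sufficient Momentum Thresholds: Comparison Proofs

*Proof of Theorem 3.1.* For Algorithm 1, write $b_\beta=n/\sum_{j=0}^{n-1}\beta^j-\beta^n$. For both algorithms, $b_\beta$ is thus continuous and strictly decreasing, with $b_0\ge1$ and limit $0$ as $\beta\uparrow1$. Hence $\beta_+$ is well defined, and the denominator in (3) is positive for $\beta>\beta_+$.

For Algorithm 1,

$$b_\beta-n(1-\beta)=\beta^n\Big(\frac{n}{\sum_{j=0}^{n-1}\beta^j}-1\Big)\ge0.\tag{9}$$

So $\kappa\le\sqrt2\,b_\beta$ for both algorithms. Take $\sigma_j=\sqrt{D_j/n}$ if $n\ge2$, and $\sigma_j=0$ if $n=1$. Then $\kappa\sigma_j\le b_\beta\sqrt{D_j}$ for $j=0,1$. Thus Theorem 3.2 applies, and its residual is at most the one in (3).

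Both schedules satisfy $\eta_0/\sqrt{t+1}\le\eta_t\le\eta_0\sqrt{n/(t+1)}$, so the last term of (4) is $O(\log T/\sqrt T)$. ∎

*Proof of Proposition 3.4.* At $\beta=\beta_+$ we have $b_\beta\le1/(2\sqrt r)$. This gives $1-\beta_+\le1/(2n)$: use (9) for Algorithm 1, and $1-\beta\le2\nu^2\le1/(2r)$ for Algorithm 2. By Bernoulli's inequality, $\beta_+^K\ge1-K/(2n)\ge15/16>\beta_-^K$. ∎

## F Quadratic Divergence Witness: Properties

The gradient of (5) is the linear map

$$\nabla f_i(X)=c\big(\langle A_i,X\rangle A_i+nX\big).\tag{10}$$

Since $\|A_i\|_{\rm nuc}=5n-1$ and $\|X\|_{\rm nuc}\le r\|X\|_{\rm op}$, the choice of $c$ gives Assumption 2.1.

Put $d:=\|A_i\|_F^2+n=16n^2+2n-1$. Each $f_i$, and hence $f$, is a quadratic form whose Hessian has spectrum in $[cn,cd]$. All are therefore strongly convex with minimizer $0$. Diagonalizing each Hessian gives

$$\|\nabla f_i(X)\|_F^2\le2cd\,f_i(X),\qquad\|\nabla f(X)\|_F^2\ge2cn\,f(X)\ge(cn)^2\|X\|_F^2.\tag{11}$$

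Thus $\sum_i\|\nabla f_i\|_F^2\le2cdn\,f\le d\|\nabla f\|_F^2$. This proves the class membership in Theorem 3.3.

## G Divergence under Both Sampling Schemes: Proof

By (10), the matrices $X_t$ and $M_t$ stay supported on the first $n$ diagonal positions. Their entries $x_{t,a}$ and $m_{t,a}$ satisfy $x_{t+1,a}=x_{t,a}-\eta_t\operatorname{sign}(m_{t,a})$. Define

$$\Gamma_t:=\sum_{s<t}\eta_s,\qquad\rho_t:=s_0+\Gamma_t,\qquad v_{t,a}:=\sum_{s<t}\eta_s\mathbf 1\{i_s=a\}.$$

**Lemma G.1 (Deterministic escape).** *Let $s_0>0$, and suppose the index sequence satisfies*

$$6Kv_{t,a}\le\rho_t\qquad\text{for all }t\ge0\text{ and }1\le a\le n.\tag{12}$$

*Then $\frac23\rho_t\le x_{t,a}\le\rho_t$ for all such $t,a$ and all $\beta\in[0,\beta_-]$.*

*Proof.* The upper bound holds because step $s$ moves a coordinate by at most $\eta_s$. For the lower bound, suppose it holds for all coordinates at all times $s<t$. At those times, $\frac53n\rho_s\le\langle A_i,X_s\rangle\le4n\rho_s$ for every $i$. By (10),

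$$[\nabla f_i(X_s)]_{aa}\le\begin{cases}17cn^2\rho_s,&i=a,\\[2pt]-\frac23cn\rho_s,&i\ne a.\end{cases}$$

Fix $a$ and $s<t$. If $a$ is not among $i_0,\dots,i_s$, then $m_{s,a}<0$. Otherwise let $\tau\le s$ be its last selection time. Since $\rho$ is increasing, $m_{\tau,a}\le17cn^2\rho_\tau$, and each gradient entry at times $\tau+1,\dots,s$ is at most $-\frac23cn\rho_\tau$. If $s-\tau\ge K$, then $w:=\beta^{s-\tau}\le1/(70n)$, so

$$m_{s,a}\le cn\rho_\tau\Big(17nw-\frac23(1-w)\Big)\le cn\rho_\tau\Big(\frac14-\frac12\Big)<0.$$

Consequently, step $s$ adds exactly $\eta_s$ to coordinate $a$, unless $\tau\le s<\tau+K$ for some selection time $\tau$ of $a$. Each selection accounts for at most $K$ exceptional steps, and each of these falls short by at most $2\eta_s\le2\eta_\tau$. Summing and using (12),

$$x_{t,a}\ge\rho_t-2Kv_{t,a}\ge\tfrac23\rho_t.\qquad∎$$

*Proof of Theorem 3.3.* Since $\rho_t\to\infty$, Lemma G.1 and (11) give all three limits whenever (12) holds. That condition does not involve $\beta$, so it remains to verify it.

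*Permutations.* The selection of $a$ in epoch $0$ has stepsize at most $\eta_0$. Its selection in a later epoch has stepsize at most the average over the preceding epoch. Hence $v_{t,a}\le\eta_0+\Gamma_t/n$. Now (12) follows from $6K\eta_0\le s_0$ and $6K\le n$.

*I.i.d. sampling.* Put $\theta:=\eta_t/(2\eta_0)\in(0,\frac12]$. Convexity and $e^{1/2}<\frac53$ give $e^\theta\le1+\frac43\theta$. Since $n\ge8K$,

$$\mathbb E\,e^{\theta\mathbf 1\{i_t=a\}}=1+\frac{e^\theta-1}{n}\le1+\frac{\theta}{6K}\le e^{\theta/(6K)}.$$

By independence,

$$W_t:=\exp\Big(\frac{6Kv_{t,a}-\Gamma_t}{12K\eta_0}\Big)$$

is a nonnegative supermartingale with $W_0=1$. Ville's inequality (Ville, 1939) states that every such process satisfies $\mathbb P(\sup_tW_t\ge\lambda)\le1/\lambda$ for $\lambda>0$.

A violation of (12) at $(t,a)$ forces $W_t>\exp(s_0/(12K\eta_0))\ge n/\varepsilon$. For each $a$, the probability that this ever happens is at most $\varepsilon/n$. A union bound over $a$ shows that (12) holds with probability at least $1-\varepsilon$. ∎
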